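# Guided Regret Testing: A Payoff-Based Procedure for Learning Nash Equilibrium in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *matching game* is played by $n$ people who meet at random in groups of fixed size, each group having its own arbitrary payoffs. We give a radically uncoupled learning rule that settles at an approximate Nash equilibrium of any matching game within $O(\log n)$ periods, and we show that this order is optimal. The waiting time for any one player is bounded independently of $n$. The players share only a random calendar, which is unrelated to the game. Without shared randomness, the same bounds can be achieved for all but a small fraction of periods.

Keywords: learning, Nash equilibrium, regret, random matching, speed of convergence

JEL Classification Numbers: C72, C73, D83.

## 1 Learning equilibrium quickly

Players who do not know one another's payoffs may need a very long time to reach equilibrium. Hart and Mansour proved that the worst-case time is exponential in the number of players for every uncoupled procedure [12]. Babichenko and Rubinstein showed that this remains true even if we ask only that most players be close to a best reply [5].

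If speed is not at issue, remarkably little information is needed. Foster and Young introduced *regret testing*, in which a player watches only his own payoffs and draws a new strategy at random when they disappoint him [7]. Such a rule is called *radically uncoupled*. Their main theorem says that, in any finite two-person game, behavior at each sufficiently late date is an $\varepsilon$-equilibrium with probability at least $1-\varepsilon$. Germano and Lugosi extended the method to generic $n$-person games and obtained almost sure convergence [10], and Babichenko gave further possibility and impossibility results for rules of this kind [3]. The analysis of regret testing waits for all the players to make fortunate draws together, so it yields time bounds that are exponential in $n$.

Fast convergence has been established in more special circumstances. Kash, Friedman and Halpern treat large anonymous games in which best-reply dynamics converge [13], and Babichenko treats anonymous games with two actions [4]. Arieli and Young show that aggregate shocks can make the waiting time independent of population size in weakly acyclic games [2]. Closest to the present paper is the work of Goldberg, Marmolejo-Cossío and Wu [11]. For two-action games in which no player affects another's payoff by more than $1/n$, they give a payoff-based procedure that takes $O(\log n)$ rounds. Its accuracy, however, is about $1/8$ rather than an arbitrary $\varepsilon$.

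Here we extend the theorem of Foster and Young from a single pair of players to a randomly matched population of any size, with the optimal dependence on that size. Every pair, or more generally every group of $k$ players, may have a different game. We assume no symmetry, genericity, potential function or acyclicity, and $\varepsilon$ is arbitrary. Approximate equilibrium is nevertheless reached in $O(\log n)$ periods, by which time each player has met only a vanishing fraction of the others. Section 2 describes the rule and Section 3 states the result.

## 2 Guided regret testing

Picture a trader who deals with strangers. He has $m$ actions. After each encounter he learns his payoff, a number between zero and one, but not whom he met or what they did. As in [7], we call his current mixed strategy his *hat*. His first hat is uniform.

Periods are grouped into days, days into weeks, and weeks into months. A week has $D+1$ days. Everyone owns a copy of the same *calendar*. It says how many weeks each month has. For each of the days $2,\dots,D$ of each week, it also prints a *list* of $h$ earlier days of that week, with repetitions allowed.

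**Step 1.** In each of the $s$ periods of a day, the trader draws an action from his hat $x$ and scores a point with probability equal to his payoff. In the evening he estimates the payoff of each action $a$ by
$$\hat\alpha(a)=\min\Big\{1,\ \frac{\text{points scored that day with }a}{s\,x(a)}\Big\}.$$

**Step 2.** He begins every month *settled*, holding the hat he last used. While he is settled he does not change it.

**Step 3.** On the last evening of each week he computes $\max_a\hat\alpha(a)-x\cdot\hat\alpha$ from that day's estimates. If this exceeds the month's tolerance, he *fails the test* and is a *searcher* for all remaining weeks of the month.

**Step 4.** A searcher keeps his hat on day 1 of the week. On each of the days $2,\dots,D$ he averages his own estimates from the listed days and uses a smoothed best reply to this average. On day $D+1$ he uses a smoothed best reply to his estimates from day $D$.

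The tolerance rises slightly from month to month, and the days grow longer. We call this procedure *guided regret testing*.

The test and the inertia come from [7]. The two states resemble the moods in Young's trial and error learning [18], and Step 4 is smoothed fictitious play [9] with irregular weights. The new feature is what is randomized. Searchers draw no strategies at random. Instead the calendar draws a way of weighting the past, and each searcher applies it to his own experience. One fortunate draw can then serve a whole population of different people.

## 3 Definitions and main result

There are $n\ge k\ge2$ players, each with $m\ge2$ actions. (A player with fewer can duplicate one.) In each period nature forms disjoint groups of size $k$. The groups are drawn from a fixed distribution, independently of the past and of current actions. Let $p_{iJ}$ be the probability that $J$ is the set of $i$'s partners. We assume that, for some constant $\Lambda\ge1$,
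$$p_{iJ}\le \Lambda/n^{k-1}\quad\text{for all } i,J. \tag{1}$$
When $i$ plays $a$ and his partners $J$ play $b=(b_j)_{j\in J}$, he receives $u_{iJ}(a,b)\in[0,1]$. An unmatched player receives zero. The functions $u_{iJ}$ are arbitrary. We call this a *matching game*.

*Uniform matching*, in which $\lfloor n/k\rfloor$ groups are formed uniformly at random, satisfies (1) with $\Lambda=k^{k-1}$. Condition (1) also allows separate populations of buyers and sellers, and unequal meeting rates. Every finite $k$-person game is a matching game with $n=k$.

Given a profile of hats $x$, the expected payoff to $i$ from action $a$ is
$$F_{ia}(x)=\sum_J p_{iJ}\sum_b u_{iJ}(a,b)\prod_{j\in J}x_j(b_j).$$
For $v\in[0,1]^m$ put $r(x_i,v)=\max_a v_a-x_i\cdot v$. The *regret* of $i$ at $x$ is $r(x_i,F_i(x))$, and $x$ is an *$\varepsilon$-equilibrium* if no player's regret exceeds $\varepsilon$. The *joint behavior* in a period is the profile of hats then in use.

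The smoothed best reply is the logit function $\phi(v)_a=e^{\beta v_a}/\sum_c e^{\beta v_c}$. In month $y$ the tolerance is $\tau_y$ and each day has $s_y$ periods.

The calendar is drawn as follows. The number of weeks in month $y$ is uniform on $\{2,\dots,W_y+1\}$. For each of the $W_y+1$ potential weeks, the list for day $d$ is uniform on $\{1,\dots,d-1\}^h$. These draws are independent of one another and of all other randomness.

**Theorem 1.** *Fix $k,m,\Lambda$ and $0<\varepsilon<1$. There are parameters for guided regret testing and a constant $C$, depending only on these four numbers, such that the following hold.*

*i) In every matching game, any given player has regret at most $\varepsilon$ in all periods $t\ge C$, with probability at least $1-\varepsilon$. Almost surely the joint behavior is eventually constant and is an $\varepsilon$-equilibrium.*

*ii) Let the days be lengthened by the factor $1+\lceil\ln n\rceil$. Then in every matching game, with probability at least $1-\varepsilon$, the joint behavior is one and the same $\varepsilon$-equilibrium in all periods $t\ge C\ln n$.*

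*iii) Let matching be uniform and $\Lambda= k^{k-1}$. For almost every calendar there is a constant $C'$ such that, with this calendar held fixed, the following is true for all $n$ and all payoffs. The joint behavior is almost surely an $\varepsilon$-equilibrium from some period on, and with probability at least $1-\varepsilon$ it is one in all periods $t\ge C'n^{8(k+1)}$.*

Explicit parameters appear in Sections 4 and 5.

**Remark 1.** A fixed calendar is simply part of the rule, so part (iii) involves no shared randomness. Its case $n=k=2$ gives the conclusion of Foster and Young's theorem, for all late dates simultaneously and with parameters that do not depend on the payoffs.

**Remark 2.** Parts (i) and (ii) use the randomness of the calendar. Section 6 shows that the order $\ln n$ in (ii) is optimal, and that the constant bound in (i) is impossible without shared randomness. Corollary 1 recovers both bounds without shared randomness, for most periods rather than all. We leave open whether (ii) itself can be achieved without it.

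**Remark 3.** The theorem concerns the dependence on $n$. Our constant $C$ is doubly exponential in a power of $1/\varepsilon$, and we make no claim of practical speed. If the players know nothing about $n$ and do not lengthen their days, the proof gives (ii) with $(\ln n)^8$ in place of $\ln n$.

The proof has to overcome two difficulties. First, the searchers must find an equilibrium among themselves in a space whose dimension grows with $n$. They can do so because the set of attainable *payoff* profiles is small, even though the set of strategy profiles is not.

Second, their success may upset players who were settled. But the set of searchers only grows during a month, so in most weeks it hardly changes. (Yongacoglu, Arslan, Pavel and Yüksel also use a growing set of dissatisfied players, to construct paths to equilibrium [17].) If the month ends with a week that is both successful and quiet, the next rise in tolerance protects the result permanently.

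## 4 Entry and absorption

For an array $v=(v_{ia})$ write
$$|v|_\infty=\max_{i,a}|v_{ia}|,\qquad \|v\|=\Big(\frac1n\sum_{i,a}v_{ia}^2\Big)^{1/2}.$$
Thus $\|v\|\le\sqrt m\,|v|_\infty$. Let $d_{TV}$ denote total variation distance. The first lemma, proved in the Appendix, contains what we need to know about the game.

**Lemma 1.** *In every matching game:*

*i) $|F(x)-F(x')|_\infty\le(\Lambda/n)\sum_j d_{TV}(x_j,x_j')$ for all $x,x'$.*

*ii) Any set of arrays of the form $F(x)$ that are pairwise more than $\delta$ apart in $\|\cdot\|$ has at most $M(\delta)=(1+4\sqrt m/\delta)^{16m^k\Lambda/\delta^2}$ members.*

We also use four elementary facts, valid for $v,v'\in[0,1]^m$:
$$|r(x_i,v)-r(x_i,v')|\le2|v-v'|_\infty,\qquad r(\phi(v),v)\le\frac{\ln m}{\beta}, \tag{2}$$
$$\phi(v)_a\ge\frac{e^{-\beta}}{m},\qquad d_{TV}(\phi(v),\phi(v'))\le\beta|v-v'|_\infty. \tag{3}$$
The second holds because $\phi(v)$ maximizes expected payoff plus $1/\beta$ times entropy. The fourth holds because the derivative of $\phi_a$ in direction $w$ is $\beta\phi_a(w_a-\phi\cdot w)$.

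Now choose
$$\beta=\frac{16\ln m}{\varepsilon},\quad \delta=\frac{\varepsilon}{128\Lambda\beta},\quad h=\Big\lceil\Big(\frac{2m\Lambda\beta}{\delta}\Big)^2\Big\rceil,\quad D=\lfloor M(\delta)\rfloor+1,\quad q=D^{-hD}, \tag{4}$$
$$\tau_y=\frac{\varepsilon y}{2y+2},\qquad \eta_y=\frac{\delta^2}{2my^2},\qquad W_y=\Big\lceil\frac{2}{q\eta_y}\Big\rceil. \tag{5}$$
None of these depends on $n$. Since $\Lambda\delta\le\varepsilon/1000$ and $\tau_{y+2}-\tau_{y+1}\ge\varepsilon/(24y^2)$, we have
$$\frac\varepsilon4\le\tau_y<\frac\varepsilon2,\qquad \eta_y\le\frac{\varepsilon}{32},\qquad 12\Lambda\eta_y\le\tau_{y+2}-\tau_{y+1}\le\tau_{y+1}-\tau_y. \tag{6}$$

Say that player $i$ *errs* on a day of month $y$ if $|\hat\alpha_i-F_i(x)|_\infty>\eta_y$, where $x$ is that day's profile. The *history* at a given moment consists of the play so far and the calendar entries already used.

**Lemma 2.** *For each week of month $y$ there is an event, determined by the end of that week, in which we call the week lucky. It has two properties.*

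*i) Given any history before the week, it has probability at least $q$.*

*ii) If the week is lucky and at most $\eta_yn$ players err during it, then every searcher who does not err during it passes that week's test.*

**Proof.** The set of searchers and the hats of the settled players are fixed throughout the week. For $v\in[0,1]^{nm}$, let $\Psi(v)$ be the value of $F$ when each searcher $j$ uses $\phi(v_j)$ and the settled players use their hats. By Lemma 1(i), (3) and the Cauchy–Schwarz inequality,
$$|\Psi(v)-\Psi(v')|_\infty\le\Lambda\beta\,\|v-v'\|. \tag{7}$$

Let $x^d$ be the profile on day $d$, and let $\hat\alpha^d$ be the array of all players' estimates on that day. For $2\le d\le D$, let $v^d$ be the average of these arrays over the list for day $d$. Then $F(x^d)=\Psi(v^d)$. Call such a day *consistent* if $\|v^d-\Psi(v^d)\|\le3\delta$.

Let $H_d$ be the convex hull of $\hat\alpha^1,\dots,\hat\alpha^{d-1}$, and let $\Pi_d$ be the nearest-point projection onto $H_d$. By Brouwer's theorem there is $w\in H_d$ with $w=\Pi_d\Psi(w)$.

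We approximate $w$ by Maurey's sampling argument [15]. Write $w$ as a convex combination of the earlier arrays, and draw $h$ days independently according to its weights. The resulting average $v$ satisfies $E\|v-w\|^2\le m/h$, so some list has $\|v-w\|\le\sqrt{m/h}$. Since $\Pi_d$ is nonexpansive, (7) and (4) show that this list satisfies
$$\|v-\Pi_d\Psi(v)\|\le(1+\sqrt m\,\Lambda\beta)\sqrt{m/h}\le\delta. \tag{8}$$

Define the *right list* for day $d$ as follows. If an earlier day of the week was consistent, it is the list of the first such day. Otherwise it is the lexicographically first list that satisfies (8). Call the week *lucky* if the calendar prints the right list on each of the days $2,\dots,D$. The right list is determined by the history before day $d$, and the printed list is independent of that history. Hence each is printed with conditional probability at least $D^{-h}$. This proves (i).

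Now assume the hypotheses of (ii) and write $\eta=\eta_y$. On every day of the week,
$$\|\hat\alpha^d-F(x^d)\|^2\le m(\eta^2+\eta)\le\delta^2. \tag{9}$$

We claim that day $D$ is consistent. If it is not, then no day is, because a consistent day's list would have been repeated on day $D$. So (8) holds on each of the days $2,\dots,D$, and therefore $F(x^d)=\Psi(v^d)$ is more than $2\delta$ from $H_d$. By (9), it is more than $\delta$ from each of $F(x^1),\dots,F(x^{d-1})$. This produces $D>M(\delta)$ separated arrays, contrary to Lemma 1(ii).

The claim and (9) give $\|\hat\alpha^D-v^D\|\le4\delta$. Since $F(x^{D+1})=\Psi(\hat\alpha^D)$, inequality (7) yields
$$|F(x^{D+1})-F(x^D)|_\infty\le4\Lambda\beta\delta.$$
A searcher $i$ who does not err therefore has $|\hat\alpha_i^{D+1}-\hat\alpha_i^D|_\infty\le2\eta+4\Lambda\beta\delta$. His last hat is $\phi(\hat\alpha^D_i)$. By (2), his estimated regret is at most
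$$\varepsilon/16+4\eta+8\Lambda\beta\delta\le\varepsilon/4\le\tau_y.\qquad\square$$

This argument adapts the finite-dimensional approximation behind Schauder's fixed point theorem [16]. The players never compute a fixed point. It serves only to show that a right list exists.

Call month $y$ *good* if its last week is lucky and at most $\eta_yn$ settled players fail that week's test.

**Lemma 3.** *Given any history before month $y$, the month is good with probability at least $q/2$.*

**Proof.** Imagine that the month runs for all $W_y+1$ potential weeks. The actual month is obtained by stopping this process after an independent number of weeks, uniform on $\{2,\dots,W_y+1\}$. By Lemma 2, the last week is lucky with probability at least $q$.

A player can fail while settled at most once in the month, because he then remains a searcher. Hence there are at most $1/\eta_y$ weeks in which more than $\eta_yn$ settled players fail. The last week is one of these with probability at most $1/(\eta_yW_y)\le q/2$. $\square$

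**Lemma 4.** *Suppose that month $y$ is good. Let $E$ be a set of at most $\eta_yn$ players that contains everyone who errs in month $y$ or later. Then, after month $y+1$, every player outside $E$ keeps the same hat forever and always has regret at most $\varepsilon/2$.*

**Proof.** Write $\eta=\eta_y$ and $\kappa=3\Lambda\eta$. Let $z$ be the profile on the last day of month $y$, and let $f=F(z)$. Let $L$ consist of $E$ and the settled players who failed that day's test, so that $|L|\le2\eta n$. By Lemma 2, everyone outside $L$ passed the test. Thus
$$r(z_i,f_i)\le\tau_y+2\eta\quad\text{for } i\notin L.$$

We show by induction on the weeks that nobody outside $L$ fails again. Suppose that none has done so before the current week. Then throughout this week the profile differs from $z$ only on $L$. By Lemma 1(i), all expected payoffs are within $2\Lambda\eta$ of $f$, and so the estimates of every $i\notin E$ are within $\kappa$ of $f_i$. For $i\notin L$, the estimated regret is therefore at most $\tau_y+2\eta+2\kappa\le\tau_{y+1}$, by (6). This completes the induction. It also shows that these bounds on payoffs and estimates hold on every day after month $y$.

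Now take any $i\notin E$, and let $x_i$ be his hat at the end of month $y+1$. There are two cases.

*Case 1. He was a searcher in the last week of that month.* Then $x_i$ is the logit reply to a vector within $\kappa$ of $f_i$, so $r(x_i,f_i)\le\varepsilon/16+2\kappa$.

*Case 2. He was settled in the last week.* The month has at least two weeks, so he passed its first test while holding $x_i$. Hence $r(x_i,f_i)\le\tau_{y+1}+2\kappa$.

In either case, as long as he holds $x_i$, both his true regret and his estimated regret are at most $\tau_{y+1}+4\kappa\le\tau_{y+2}<\varepsilon/2$. He begins month $y+2$ settled, so he never changes his hat again. $\square$

## 5 Proof of Theorem 1

It remains to choose the length of a day. Month $y$ has at most $N_y=(D+1)(W_y+1)$ days. For a positive integer $\sigma$, put
$$s_y=\sigma\Big\lceil\Big(\frac{me^{\beta}}{\eta_y}\Big)^2\Big(y+\ln\frac{16mN_y}{\eta_y}\Big)\Big\rceil. \tag{10}$$
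Parts (i) and (iii) use $\sigma=1$, and part (ii) uses $\sigma=1+\lceil\ln n\rceil$. All three follow from a single estimate.

**Theorem 1 (quantitative form).** *Let the parameters be given by (4), (5) and (10). There is a constant $C_0=C_0(k,m,\Lambda,\varepsilon)$ such that, for every integer $Y\ge1$, the first $2Y+2$ months last at most $C_0\sigma Y^8$ periods. Moreover, let $A$ be any set of players in any matching game. Except with probability at most*
$$e^{-qY/2}+(|A|+1)e^{-\sigma Y}, \tag{11}$$
*every member of $A$ has a constant hat and regret at most $\varepsilon/2$ in all periods after month $2Y$.*

**Proof.** We have $N_y=O(y^2)$ and $s_y=O(\sigma y^5)$, which gives the bound on time.

Hoeffding's inequality [6] says that an average of $s$ independent variables in $[0,B]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2s\eta^2/B^2}$. Given the history before a day, the untruncated estimate of $F_{ia}(x)$ is such an average. Its mean is $F_{ia}(x)$, and by (3) we may take $B=me^\beta$. Truncation at one can only reduce the error. Summing over actions and days, we find from (10) that a given player errs in month $y$ with probability at most $\eta_ye^{-\sigma y}/8$.

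Let $E$ be the set of players who err in month $Y$ or later. For each $i$,
$$P(i\in E)\le\sum_{y\ge Y}\eta_ye^{-\sigma y}/8\le\eta_Ye^{-\sigma Y}/4=\eta_{2Y}e^{-\sigma Y}.$$
Hence $E$ meets $A$ with probability at most $|A|e^{-\sigma Y}$. By Markov's inequality, $|E|>\eta_{2Y}n$ with probability at most $e^{-\sigma Y}$. By Lemma 3, the probability that none of the months $Y,\dots,2Y-1$ is good is at most $(1-q/2)^Y\le e^{-qY/2}$.

Outside these three events, Lemma 4 applies to some good month $y\le2Y-1$ and gives the conclusion. $\square$

**Proof of parts (i) and (ii).** Take
$$Y=\lceil(2/q)\ln(3/\varepsilon)\rceil. \tag{12}$$
For (i), let $A$ be a single player and $\sigma=1$. For (ii), let $A$ be the whole population and $\sigma=1+\lceil\ln n\rceil$. In both cases (11) is at most $e^{-qY/2}+2e^{-Y}\le\varepsilon$, and the time is at most $C_0\sigma Y^8$.

Next let $\sigma=1$ and let $A$ be the whole population. Letting $Y\to\infty$ gives the almost sure statement in (i). Adding $\lceil\ln n\rceil$ to (12) gives the last assertion of Remark 3. $\square$

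**Proof of part (iii).** We use Adleman's method of fixing one random string for all inputs [1]. Let $B_Y(G,\varepsilon')$ be the event that the joint behavior fails to be an $\varepsilon'$-equilibrium of $G$ in some period of month $2Y+1$ or $2Y+2$. By (11),
$$P_G\big(B_Y(G,\varepsilon/2)\big)\le(n+2)e^{-qY/2}.$$
Call a calendar $\omega$ *bad for $(G,Y)$* if $P_G(B_Y(G,\varepsilon/2)\mid\omega)>Y^{-2}$. By Markov's inequality, such calendars have probability at most $Y^2(n+2)e^{-qY/2}$.

For each $Y$, consider the *grid games*: those with $n^{k+1}\le Y$ whose payoffs are all multiples of
$$\zeta=\frac{\varepsilon}{4nC_0Y^{10}}.$$
A game has at most $(nm)^k$ payoff entries, so the number of grid games is $\exp(O(Y^{k/(k+1)}\ln Y))$. The probability that $\omega$ is bad for at least one of them is therefore summable in $Y$. By the Borel–Cantelli lemma, for almost every $\omega$ there is $Y_0(\omega)$ beyond which this never happens. Fix such a calendar.

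Let $G$ be any $n$-player game with uniform matching, and let $Y\ge\max\{Y_0,n^{k+1}\}$. Round its payoffs down to obtain a grid game $G'$. Run the two games with the same matchings, and with the same uniform random variables for drawing actions and scoring points. Until the runs first differ, a given score differs with probability at most $\zeta$. They therefore agree through month $2Y+2$, except with probability at most $nC_0Y^8\zeta\le Y^{-2}$.

Since $2\zeta\le\varepsilon/2$, every $\varepsilon/2$-equilibrium of $G'$ is an $\varepsilon$-equilibrium of $G$. It follows that
$$P_G\big(B_Y(G,\varepsilon)\mid\omega\big)\le2Y^{-2}.$$
These bounds are summable, which proves the almost sure statement. Their sum over $Y\ge Y^*=\max\{Y_0,n^{k+1},\lceil4/\varepsilon\rceil\}$ is at most $\varepsilon$. The first $2Y^*$ months last at most $C_0(Y^*)^8$ periods, which gives the time bound. $\square$

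If occasional departures from equilibrium are acceptable, shared randomness can be removed with no loss in the order of the waiting time.

**Corollary 1.** *Given $k,m,\Lambda,\varepsilon$, there is a constant $C$ such that for each $n$ some radically uncoupled rule without shared randomness has the following property. In every $n$-player matching game and for every $T\ge C\ln n$, the joint behavior is an $\varepsilon$-equilibrium in an expected fraction at least $1-\varepsilon$ of the first $T$ periods. The corresponding statement for any one player's regret holds for all $T\ge C$, with a rule that does not depend on $n$.*

**Proof.** Use the parameters of part (ii), with $\varepsilon/4$ in place of $\varepsilon$ and $Y$ as in (12). The first $2Y$ months of the calendar take finitely many equally likely values, and their number does not depend on $n$. Let the players cycle through these values in a fixed order, giving each a block of $\lceil4C_0\sigma Y^8/\varepsilon\rceil$ periods. In each block they start afresh, play $2Y$ months, and then hold their hats.

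The months take up at most a fraction $\varepsilon/4$ of each block. Averaged over a cycle, the hats being held fail to be an $\varepsilon$-equilibrium with probability at most $\varepsilon/4$. So the expected fraction of bad periods is at most $\varepsilon/2$ over a cycle, and at most $\varepsilon$ over any longer horizon. A cycle has length $O(\sigma)$. For a single player, use $\sigma=1$. $\square$

**Remark 4.** Parts (i) and (ii) use the matching structure only through Lemma 1. They therefore also hold for anonymous games with payoffs $g_i(a_i,\mu)\in[0,1]$, where $\mu$ is the vector of the other players' action counts divided by $n$, and each $g_i(a,\cdot)$ is $\Lambda$-Lipschitz on $[0,1]^m$ in the maximum norm.

Indeed, Lemma 1(i) is immediate for these games. For Lemma 1(ii), note that $F_{ia}(x)$ is within $2\Lambda/\sqrt n$ of $g_i(a,\bar x)$, where $\bar x$ is the average hat. When $n$ is large, $\delta$-separated arrays thus have average hats at least $\delta/(2\Lambda\sqrt m)$ apart in the simplex. For the remaining $n$, the arrays lie in a cube of bounded dimension. In both cases we obtain a bound $M(\delta)$ independent of $n$. No assumption on best-reply dynamics is needed.

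## 6 Lower bounds

In this section a *rule* may make a player's mixed action any measurable function of $n$, his name, the date, his own past actions and payoffs, and a private random seed. A rule *with shared randomness* may also use a seed common to all players. The seeds are independent of one another, of the game and of the matchings.

**Theorem 2.** *Let $k=m=2$, let matching be uniform, and let $n$ be even and sufficiently large. Put $t_n=(\ln n)/3$.*

*i) For every rule, even with shared randomness, there is a game in which, with probability at least $1/2$, the joint behavior is not a $1/20$-equilibrium in any period $t\le t_n$.*

*ii) For every rule without shared randomness and every $t\le t_n$, there is a game in which some player's regret in period $t$ exceeds $1/100$ with probability greater than $1/100$.*

**Proof of (i).** Draw the game at random. Each player $i$ independently receives a number $b_i$, equally likely to be $1/4$ or $3/4$. Action 0 always pays him $1/2$. Against partner $j$, action 1 pays him $\theta_{ij}\in\{0,1\}$, where the $\theta_{ij}$ are drawn once, independently, with mean $b_i$. Call action 1 *wrong* if $b_i=1/4$, and action 0 wrong otherwise.

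Condition on the matchings and the shared seed. The players' histories are then independent. Before period $t$, player $i$ has met at most $t-1$ partners. Given their values $\theta_{ij}$ and his own seed, each value of $b_i$ has probability at least $1/(1+3^{t-1})\ge3^{-t}\ge n^{-1/2}$. So he puts weight at least $1/2$ on the wrong action with probability at least $n^{-1/2}$. The probability that, in some period $t\le t_n$, nobody does so is at most $t_ne^{-\sqrt n}$.

By Hoeffding's inequality, every player's average of $\theta_{ij}$ over $j\ne i$ is within $1/8$ of $b_i$, except with probability $2ne^{-(n-1)/32}$. When this holds, weight $1/2$ on the wrong action means regret at least $1/16$. Both exceptional probabilities tend to zero, so some realization of the game has the stated property. $\square$

The second part is a version of what Lamport calls Buridan's principle [14]: a system that responds continuously to its input cannot always make a discrete choice by a deadline.

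**Proof of (ii).** For $0\le l\le n$ define a game $G_l$ as follows. Against a partner $j$ who plays $a_j\in\{0,1\}$, action 1 pays $(1+a_j)/3$. Action 0 pays 1 if $j\le l$, and 0 otherwise. Let $\mu$ be the population average of the probability placed on action 1 in period $t$, and let $\mu_l$ be its expectation in $G_l$. Include in each player's seed the randomness he uses to draw actions.

A difference between two runs spreads only through meetings, so the set of affected players at most doubles each period. Passing from $G_l$ to $G_{l+1}$ changes only what is earned against one player. Hence $|\mu_{l+1}-\mu_l|\le2^t/n=o(1)$.

Next we show that $\mu$ is concentrated. Generate each matching by pairing consecutive entries of a uniform permutation. Generate that permutation as a product of independent transpositions $(c,U_c)$, $c=1,\dots,n$, where $U_c$ is uniform on $\{c,\dots,n\}$. Changing one $U_c$ changes the partners of at most eight players. Thus $\mu$ is a function of at most $nt$ independent variables, counting the seeds, and each can change it by at most $8\cdot2^t/n$. By the Efron–Stein inequality [6], the variance is at most half the sum of the squares of these bounds. This is $32t4^t/n=o(1)$.

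Consequently, in $G_l$ the advantage of action 1 is within $o(1)$ of
$$g_l=(1+\mu_l)/3-l/n$$
for all players, with probability $1-o(1)$. The sequence $g_l$ starts at or above $1/3$, ends at or below $-1/3$, and moves in steps of size $o(1)$. So there are $l<l'$ with $g_l=1/12+o(1)$ and $g_{l'}=-1/12+o(1)$.

The expected average regret is $(1-\mu_l)/12+o(1)$ in $G_l$, and $\mu_{l'}/12+o(1)$ in $G_{l'}$. But
$$(1-\mu_l)+\mu_{l'}=1-3(g_l-g_{l'})+3(l'-l)/n\ge1/2-o(1).$$
In one of the two games, therefore, some player has expected regret at least $1/48-o(1)>1/50$. All the error terms are uniform over rules and over $t\le t_n$. Since regret is at most one, the assertion follows. $\square$

## 7 Convergence at a uniform rate

Foster and Young pass from approximate to exact equilibrium by tightening their parameters at random dates [7]. The same idea applies here, and it preserves the independence of population size.

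**Theorem 3.** *Fix $k,m,\Lambda$. There is a radically uncoupled rule with a shared random calendar under which each player's expected regret tends to zero as $t\to\infty$, uniformly over all $n$, all matching games and all players. In each game, the joint behavior converges in probability to the set of Nash equilibria.*

**Proof.** Let *stage* $j$ be a fresh run of the first $2Y$ months of guided regret testing, with $\varepsilon=2^{-j}$, $\sigma=j$ and $Y$ as in (12). Its length is bounded by a number $T_j$ that does not depend on $n$. By (11), its final hats leave some member of a set $A$ with regret above $2^{-j}$ with probability at most $(|A|+2)2^{-j}$.

Choose integers $R_j\ge2^jT_j$ with $R_{j+1}\ge3R_j$. Let the calendar start stage $j$ at a date drawn uniformly from $\{R_j,\dots,2R_j-1\}$. The stage then ends before $R_{j+1}$. Outside the stages, the players hold their hats.

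Let $R_j\le t<R_{j+1}$ with $j\ge2$. Period $t$ falls inside stage $j$ with probability at most $T_j/R_j\le2^{-j}$. Otherwise the hats in use are those left by stage $j-1$ or by stage $j$. Hence
$$P\big(\text{some member of }A\text{ has regret above }2^{1-j}\text{ in period }t\big)\le(3|A|+7)\,2^{-j}.$$

Taking $A$ to be one player proves the first assertion. Taking $A$ to be the whole population shows that the largest regret tends to zero in probability. The largest regret is a continuous function on the compact set of profiles, and it vanishes exactly at the Nash equilibria. This proves the second assertion. $\square$

## Appendix

**Proof of Lemma 1.** (i) Fix $i$, $a$ and $J$. Payoffs lie in $[0,1]$, so replacing $x$ by $x'$ changes the expectation of $u_{iJ}(a,\cdot)$ by at most $\sum_{j\in J}d_{TV}(x_j,x'_j)$. A given player $j$ belongs to at most $n^{k-2}$ sets $J$. By (1), $\sum_{J\ni j}p_{iJ}\le\Lambda/n$. Summing over $J$ with weights $p_{iJ}$ gives the claim.

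(ii) We use the fact that a matrix with bounded entries has a good approximation of low rank, as in Frieze and Kannan [8]. Let $J$ range over all sets of $k-1$ players, with $p_{iJ}u_{iJ}=0$ when $i\in J$. Define a matrix $Q$ and a vector $\xi(x)$ by
$$Q_{(i,a),(J,b)}=n^{(k-2)/2}\,p_{iJ}\,u_{iJ}(a,b),\qquad \xi(x)_{(J,b)}=n^{-(k-1)/2}\prod_{j\in J}x_j(b_j).$$
Then $Q\xi(x)=n^{-1/2}F(x)$. So Euclidean distances between the vectors $Q\xi(x)$ equal the $\|\cdot\|$-distances between the arrays $F(x)$, and each $Q\xi(x)$ has length at most $\sqrt m$. There are at most $n^{k-1}$ sets $J$, so $\xi(x)$ has length at most one.

By (1), the sum of the squared entries of $Q$ is at most
$$n^{k-2}m^k\sum_i\sum_Jp_{iJ}^2\le n^{k-2}m^k\cdot n\cdot\Lambda n^{1-k}=m^k\Lambda.$$
This sum equals the sum of the squared singular values. Hence the number $\ell$ of singular values above $\delta/4$ is at most $16m^k\Lambda/\delta^2$. Let $V$ be the span of the corresponding left singular vectors. Every $Q\xi(x)$ lies within $\delta/4$ of $V$.

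Now take vectors $Q\xi(x)$ that are pairwise more than $\delta$ apart. Their projections onto $V$ are pairwise more than $\delta/2$ apart and have length at most $\sqrt m$. The balls in $V$ of radius $\delta/4$ around these projections are disjoint, and they lie inside a ball of radius $\sqrt m+\delta/4$. Comparing volumes shows that there are at most $(1+4\sqrt m/\delta)^{\ell}\le M(\delta)$ of them. $\square$
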